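# The Optimal Size of Finite Models for Transformer Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how coarsely the measure-valued state of the Transformer training problem can be quantized without losing global near-optimality. Akman, Saldı and Yüksel approximate this problem by a finite Markov decision process. For accuracy $\varepsilon$, tokens of dimension $D$, and $T$ layers with Lipschitz constant $L$, their analysis calls for about $(\Lambda/\varepsilon)^D$ bits per long sequence, where $\Lambda=L^T$. We show that, when the attention logits lie in $[-\beta,\beta]$, the optimal number of bits is
$$\Xi=\left(\frac{\Lambda^2\min\{e^{2\beta},\Lambda^D\}}{\varepsilon^2}\right)^{D/(D+2)},$$
up to factors polynomial in $T$, $\beta$ and $\log(\Lambda/\varepsilon)$. The upper bound restricts their dynamic program to sparse measures. The lower bound holds for ReLU Transformers of constant width and depth at least $\log_2(1/\varepsilon)$. It applies to every quantizer and every training rule, and extends to randomized and interactive schemes. Thus the curse of dimensionality in $1/\varepsilon$ can be removed, whereas the one in $\Lambda$ is unavoidable once attention is sharp enough.

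## 1 Introduction

A Transformer (Vaswani et al., 2017) moves a sequence of vectors through layers in which each vector interacts with the empirical measure of the whole sequence. Training it amounts to steering several such measures with common controls.

Akman et al. (2026a) turn this observation into a training method with a global guarantee. They lift the problem to a Markov decision process (MDP) whose state contains one probability measure per training sequence. They then round tokens to a grid of mesh $1/n$, probabilities to multiples of $1/\ell$, and weights to a net of mesh $1/m$. Optimal policies of this *triply quantized* model become near-optimal for the original problem as the three levels grow.

The model is very large. Let $D=d+1$ count the $d$ features of a token and its position. Rounding errors grow by a factor $\Lambda=L^T$ across the layers, so the analysis takes $n$ of order at least $\Lambda/\varepsilon$, with $\ell$ of order $n^{d+1}$. For long sequences, the logarithm of the number of quantized measures is then of order at least $(\Lambda/\varepsilon)^D$. The authors name the curse of dimensionality as their main limitation.

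We ask how much of this size is necessary. A finite model does not have to approximate measures in Wasserstein distance, or even approximate the cost. It only has to lead to nearly optimal weights.

The answer $\Xi$ comes from the following balance. Suppose that tokens are moved independently inside cells of side $h$. An average over $M$ cells changes by about $h/\sqrt M$, and the layers can amplify this by $\Lambda$. Attention makes $M$ smaller by concentrating on part of the sequence. That part must have mass at least $e^{-2\beta}$ to outweigh the rest, and side at least $1/\Lambda$ for the layers to isolate it. Hence $M\approx h^{-D}/\min\{e^{2\beta},\Lambda^D\}$, and $\Lambda h/\sqrt M=\varepsilon$ gives $h^{-D}=\Xi$. We prove that this count is both sufficient and necessary.

### 1.1 Related Work

**Finite models in stochastic control.** Saldi et al. (2018) develop the theory of quantized MDPs, and Chow and Tsitsiklis (1989) give complexity lower bounds for finite-dimensional states. Akman et al. (2026b) derive generalization bounds for the triply quantized Transformer model. We know of no earlier lower bound on the size of a finite model for this lifted problem.

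**Compression of contexts.** Chen et al. (2026) and Levin and Chandrasekaran (2026) study random subsampling of tokens. The latter show that $O(\varepsilon^{-2})$ tokens suffice to evaluate a fixed Transformer. For one attention head with given keys and values, Liberty et al. (2026) obtain coresets of size about $\sqrt d\,e^{\beta}/\varepsilon$, with a nearly matching lower bound under conditions on the dimension; see also Cohen (2026). In our problem one summary must serve all layers and all weights, and the lower bound must hold although only a minimizer is requested.

**Sources of the techniques.** The exponent $2D/(D+2)$ is classical for randomized integration of Lipschitz functions (Bakhvalov, 1959), where stratified sampling attains it (Haber, 1966). Bourgain and Lindenstrauss (1988) combine stratification with a union bound over test functions. Our lower bound uses oscillating test functions as in discrepancy theory (Beck and Chen, 1987), the sawtooth networks of Telgarsky (2016), and a variant of the hide-and-seek problem of Shamir (2014). The new points are the joint dependence on depth and attention, and its necessity for training.

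### 1.2 Contributions

(i) **A smaller finite MDP.** We construct a model with about $\Xi$ bits per sequence whose optimal policies are $\varepsilon$-optimal, for any number and length of sequences (Theorem 4).

(ii) **A matching lower bound.** Every quantizer needs about $\Xi$ bits as soon as two sequences share the weights (Theorem 6). Randomization and interaction do not lower the worst-case requirement (Theorem 7).

(iii) **The onset of the curse of dimensionality.** The optimal exponent of $1/\varepsilon$ is $2D/(D+2)$. The optimal exponent of $\Lambda$ rises linearly from $2D/(D+2)$ to $D$ as $\beta$ goes from $0$ to $\frac D2\log\Lambda$ (Corollary 8).

### 1.3 Conventions and Notation

We write $\|\cdot\|$ for the maximum norm, $B(x,r)$ for its closed balls, and $\|\cdot\|_2$ for the Euclidean norm. Measures on tokens are finitely supported. The distance $W_\infty(\mu,\mu')$ is the least $\delta$ for which some coupling moves no point by more than $\delta$. The map $\operatorname{clip}$ projects each coordinate onto $[-1,1]$.

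| Symbol | Meaning |
|---|---|
| $\Lambda$ | $L^T$ |
| $H$ | $e^{2\beta}$ |
| $G$ | $\min\{H,\Lambda^D\}$ |
| $\Xi$ | $(\Lambda^2G/\varepsilon^2)^{D/(D+2)}$, for $0<\varepsilon<1$ |
| $\Theta$ | $1+T+\beta+\log(\Lambda/\varepsilon)$ |

Positive constants $c,C$ may change between occurrences. They depend only on $d,d_1,d_2,B$ below and, in the lower bounds, on $L_0$. Since $\Theta\ge2$, constant factors can be absorbed into $\Theta^C$.

## 2 The Training Problem and Its Finite Models

In this section, we fix the dynamics and define the size of a finite model.

### 2.1 Transformer dynamics and stable actions

Let $S=[-1,1]^d$, $\mathbb X=[0,1]\times S$ and $D=d+1$. In a sequence of length $N$, token $i\in\{0,\dots,N-1\}$ has position $i/N$. An action is a tuple $U=(\mathsf W,\mathsf A,\mathsf b,\mathsf Q,\mathsf K,\mathsf V)$ with $d_1$ hidden neurons and key dimension $d_2\ge1$. For $x=(p,s)$, put
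$$\operatorname{Att}_U(x,\mu)=\frac{\int e^{\beta\langle\mathsf Qx,\mathsf Kx'\rangle}\,\mathsf Vx'\,\mu(dx')}{\int e^{\beta\langle\mathsf Qx,\mathsf Kx'\rangle}\,\mu(dx')},$$
$$f(x,U,\mu)=\Big(p,\ \operatorname{clip}\big(s+\mathsf W\sigma(\mathsf Ax+\mathsf b)+\operatorname{Att}_U(x,\mu)\big)\Big).$$
These are the dynamics of Akman et al. (2026a), with clipping as the normalization. Here $\beta\ge0$, and $\sigma$ is a 1-Lipschitz function, applied coordinatewise, with $|\sigma(0)|\le B$.

**Definition 1.** For $L\ge1$, let $\mathbb U_L$ be the set of actions with entries in $[-B,B]$ such that, for all $x,x',\mu,\mu'$, we have $|\langle\mathsf Qx,\mathsf Kx'\rangle|\le1$ and
$$\|f(x,U,\mu)-f(x',U,\mu')\|\le L\max\{\|x-x'\|,W_\infty(\mu,\mu')\}.\tag{1}$$

**Assumption 1.** The action space $\mathbb U$ is a nonempty compact subset of $\mathbb U_L$.

The set $\mathbb U_L$ is itself compact. By Lemma 9, every compact action space satisfies Assumption 1 for some $B$ and $L$, after a constant factor is moved from $\mathsf Q$ to $\beta$.

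### 2.2 Cost functional and model size

A labelled sequence defines an empirical measure $\pi$ on pairs $(x,y)\in\mathbb X\times S$. Let $\mu$ be its first marginal. A trajectory $\underline U\in\mathbb U^T$ generates the flow
$$F_0(x)=x,\qquad F_{t+1}(x)=f\big(F_t(x),U_t,(F_t)_\#\mu\big).$$
By (1), $F_t$ is $L^t$-Lipschitz. Writing $s_T(x)$ for the $S$-component of $F_T(x)$, we set
$$\mathfrak c(\pi,\underline U)=\int\|s_T(x)-y\|_2^2\,d\pi,\qquad V(\underline U)=\frac1K\sum_{k=1}^K\mathfrak c(\pi^k,\underline U).$$
This is problem (OP) of Akman et al. (2026a) with squared loss. We call $\underline U$ *$\varepsilon$-optimal* if $V(\underline U)\le V^*+\varepsilon$, where $V^*=\min_{\mathbb U^T}V$.

**Definition 2.** Let $b_K(\varepsilon)$ be the least integer $b$ for which the following exist for every $N$:

- a quantizer $\mathcal R$ from labelled sequences of length $N$ to a set of at most $2^b$ elements;
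- a rule that maps $(\mathcal R(\pi^1),\dots,\mathcal R(\pi^K))$ to an $\varepsilon$-optimal trajectory, for every data set.

We place no computational restriction on either map. The triply quantized scheme has this form, with dynamic programming as the rule.

## 3 A Sparsely Quantized Training Scheme

In this section, we show that measures with about $\Xi$ atoms suffice. The main tool is a sampling estimate that holds for all weights at once.

**Proposition 3.** *Let Assumption 1 hold and put $r=1/((1+\beta)\Lambda)$. Let $\pi=\sum_jq_j\pi_j$ be a finite mixture with first marginal $\mu$. Suppose that each $\pi_j$ has a single label and tokens in a cube of side $h$. Suppose also that*
$$q_j\le\rho\max\{1/H,\ \mu(B(x,r))\}\tag{2}$$
*for every token $x$ of $\pi_j$. Draw $\zeta_j\sim\pi_j$ independently, and let $\hat\pi=\sum_jq_j\delta_{\zeta_j}$. Then*
$$\Big(\mathbb E\sup_{\underline U\in\mathbb U^T}|\mathfrak c(\hat\pi,\underline U)-\mathfrak c(\pi,\underline U)|^2\Big)^{1/2}\le\frac{\varepsilon}{10}+C\Theta^4\Lambda h(\sqrt\rho+\rho).$$

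*Proof.* See Appendix B.1.

Let $\mathbb X_n=\mathbb X\cap n^{-1}\mathbb Z^D$, let $Q_n$ be a nearest-point map onto it, and let $\mathbb U^{(m)}\subseteq\mathbb U$ be a finite $1/m$-net. A *sparse type* is a probability measure on $\mathbb X_n\times\{\pm1\}^d$ with at most $A$ atoms, whose masses are multiples of $1/\ell$.

An action $U\in\mathbb U^{(m)}$ pushes a sparse type with first marginal $\mu$ forward by
$$(x,y)\mapsto(Q_nf(x,U,\mu),y).$$
Atoms can merge but cannot split, so the result is again a sparse type. We obtain a finite deterministic MDP on $K$-tuples of sparse types, whose terminal cost is the average of $\int\|s-y\|_2^2\,d\pi^k$. Backward induction and a forward pass give an optimal trajectory.

**Theorem 4.** *Under Assumption 1, there are $A\le\Theta^C\Xi$, levels $\ell,n,m\le e^{C\Theta}$, and a deterministic quantizer $\mathcal R$ into sparse types with the following property. For all $N$, all $K$ and every data set, each trajectory that is optimal for the finite MDP started at $(\mathcal R(\pi^k))_{k\le K}$ is $\varepsilon$-optimal. In particular,*
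$$b_K(\varepsilon)\le\Theta^C\,\Xi.$$

*Proof.* See Appendix B.2.

## 4 Lower Bounds for Arbitrary Quantization Schemes

We now show that Theorem 4 cannot be improved beyond the factor $\Theta^C$.

### 4.1 A family of hard sequences

Fix $L_0\ge1$, and put $w=\lceil2L_0\rceil$ and $Z(t)=\operatorname{dist}(t,2\mathbb Z)$. To cover fixed depth as well as growing depth, we define one further activation. Choose disjoint intervals $[t_\nu,t_\nu+1/(2\nu^2)]\subset[-4,-3]$ for $\nu\ge1$, and put $a_\nu=w^{-\nu}/(4\nu^2)$. Let $\sigma_*(t)=a_\nu Z((t-t_\nu)/a_\nu)$ on the $\nu$th interval and $\sigma_*=\mathrm{ReLU}$ elsewhere. Each piece vanishes at its endpoints, so $\sigma_*$ is 1-Lipschitz.

**Assumption 2.** We have $d\ge3$, $d_1\ge4d+2L_0+6$, $B\ge2L_0+2$, $1\le L\le L_0$ and $\mathbb U=\mathbb U_L$. In addition, either

- $\sigma=\mathrm{ReLU}$ and $T\ge\log_2(1/\varepsilon)$, or
- $\sigma=\sigma_*$ and $T\ge2$.

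**Proposition 5.** *For every $\Gamma\ge1$ there are constants $C,\varepsilon_0>0$ such that the following holds under Assumption 2, whenever $\varepsilon\le\varepsilon_0$ and $\Xi>\Theta^C$. There are an integer $N_*\ge\Theta^{-C}\Xi$, input sequences $\mathbf s(z)$ of length $2^DN_*$ indexed by $z\in\{\pm1\}^{N_*}$, and a random vector $v\in\mathbb R^{N_*}$ with these properties.*

*(a) $\|v\|_2\le1$, and $\mathbb E\,vv^\top=(\vartheta/N_*)I$ for some $\vartheta\in[\frac1{24},\frac1{12}]$.*

*(b) For every value of $v$, every $z_0\in[-1,1]^{N_*}$ and every $|\gamma|\le\Gamma\varepsilon$, some trajectory in $\mathbb U^T$ gives the output $\operatorname{clip}(\gamma\langle v,z-z_0\rangle)e_1$ at all tokens of $\mathbf s(z)$, for all $z$.*

*(c) Let $g_{\underline U}(z)$ be the first output coordinate, averaged over the tokens of $\mathbf s(z)$. There is a function $\bar g$ such that, for uniform $z$,*
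$$\mathbb E\sup_{\underline U}|g_{\underline U}(z)-\bar g(\underline U)|^2\le\Theta^C\varepsilon^2.$$

*Proof.* See Appendix C.1.

### 4.2 Deterministic quantizers

**Theorem 6.** *There are constants $C,\varepsilon_0>0$ such that, under Assumption 2, for all $\varepsilon\le\varepsilon_0$ and $K\ge2$,*
$$1+b_K(\varepsilon)\ge\Theta^{-C}\,\Xi.$$

*Proof.* See Appendix C.2.

For $K=1$, the quantizer could store nearly optimal weights, which takes $C\Theta^2$ bits by Lemma 10(b). The lower bound is therefore caused by the sharing of controls between sequences.

### 4.3 Randomized and interactive schemes

One might try to dither the quantizer, or to refine it as training proceeds. Both ideas fit the following model. Each sequence is held by a separate party, and the parties have shared random coins. They write bits on a common board. The board and the coins determine who writes next, when the process stops, and which trajectory is returned. Each bit may also depend on its writer's sequence.

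**Theorem 7.** *There are constants $C,\varepsilon_0>0$ such that, under Assumption 2 and for $\varepsilon\le\varepsilon_0$, some $K\le\Theta^C$ has the following property. If a scheme writes at most $b$ bits in total and, on every data set of $K$ sequences, returns an $\varepsilon$-optimal trajectory with probability at least $2/3$, then*
$$1+b\ge\Theta^{-C}\,\Xi.$$

*Proof.* See Appendix C.3.

Since $K\le\Theta^C$, a bound of the same form holds for the number of bits per sequence.

## 5 Sharp Exponents and the Onset of the Curse of Dimensionality

Combining the two bounds gives exact exponents.

**Corollary 8.** *Fix $K\ge2$, and let the dimensions and the action space be as in Assumption 2.*

*(i) For $\sigma=\sigma_*$ and fixed $T\ge2$, $L$ and $\beta$,*
$$\lim_{\varepsilon\to0}\frac{\log b_K(\varepsilon)}{\log(1/\varepsilon)}=\frac{2D}{D+2}.$$

*(ii) For $\sigma=\mathrm{ReLU}$, fixed $L>1$, fixed $\varepsilon\le\varepsilon_0$, and $\beta=\frac\lambda2\log\Lambda$ with fixed $\lambda\ge0$,*
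$$\lim_{T\to\infty}\frac{\log b_K(\varepsilon)}{\log\Lambda}=\frac{D\,(2+\min\{\lambda,D\})}{D+2}.$$

*Proof.* In both limits $\log\Theta$ is negligible relative to the denominator. Apply Theorems 4 and 6. ∎

Thus the exponent $D$ of $1/\varepsilon$ in the triply quantized model can be replaced by $2D/(D+2)<2$, and by nothing smaller for general 1-Lipschitz activations. Its exponent $D$ of $\Lambda$ is optimal exactly when $\lambda\ge D$.

## 6 Conclusion

In this paper, we found how much information globally near-optimal training must retain about each sequence. Dynamic programming over sparse types attains this amount up to a factor $\Theta^C$. With bounded logits, the amount is subquadratic in $\Lambda/\varepsilon$ in every fixed dimension. Logits of order $DT\log L$ bring back the full factor $\Lambda^D$.

### 6.1 Limitations

*Range of sharpness.* The bounds differ by a polynomial in $\Theta$, so they do not settle the case in which $\beta$ is a power of $\Lambda/\varepsilon$. For ReLU at fixed depth, or for smooth activations, the exponent of $1/\varepsilon$ may be smaller.

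*Scope.* We count the states of a model chosen before the data are seen, and make no claim about running time. We treat clipping, scalar positions and unmasked attention.

## Appendix A. Auxiliary Results

Part (a) below is a standard estimate for the softmax.

**Lemma 9.** *Let $\mu,\mu'$ be probability measures, and let $u,u'$ be real functions bounded by $B'\ge1$. Put $\mathcal A(\xi,u,\mu)=\int e^\xi u\,d\mu/\int e^\xi d\mu$.*

*(a) $|\mathcal A(\xi,u,\mu)-\mathcal A(\xi',u',\mu)|\le\sup|u-u'|+B'\sup|\xi-\xi'|$.*

*(b) Let $a=\mathcal A(\xi,u,\mu)$ and $\omega=e^\xi/\int e^\xi d\mu$. Then*
$$|\mathcal A(\xi,u,\mu')-a|\le4B'\max_{\psi\in\{\omega,\ \omega(u-a)\}}\Big|\int\psi\,d(\mu'-\mu)\Big|.$$

*Proof.* Along the segment from $\xi$ to $\xi'$, the derivative of $\mathcal A$ is a covariance of $u$ and $\xi'-\xi$. This gives (a).

For (b), the difference equals $\int\omega(u-a)\,d\mu'/\int\omega\,d\mu'$. Under $\mu$, these two integrals equal $0$ and $1$. If the denominator is at least $1/2$, the claim follows. Otherwise the maximum is at least $1/2$, while the difference is at most $2B'$. ∎

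Let $\mathfrak c_n$ denote the cost when tokens are rounded by $Q_n$ initially and after every layer.

**Lemma 10.** *Let Assumption 1 hold. Let $\pi,\pi'$ have first marginals $\mu,\mu'$, and let $F_t$ be the flow of $(\pi,\underline U)$. Define*
$$\Delta_t=\sup_x\|\operatorname{Att}_{U_t}(x,(F_t)_\#\mu')-\operatorname{Att}_{U_t}(x,(F_t)_\#\mu)\|\qquad(t<T)$$
*and $\Delta_T=\big|\int\|s_T(x)-y\|_2^2\,d(\pi'-\pi)\big|$. Then:*

*(a) $|\mathfrak c(\pi',\underline U)-\mathfrak c(\pi,\underline U)|\le\Delta_T+C\sum_{t<T}L^{T-1-t}\Delta_t$.*

*(b) $|\mathfrak c(\pi,\underline U')-\mathfrak c(\pi,\underline U)|\le CT(1+\beta)\Lambda\|\underline U'-\underline U\|$.*

*(c) $|\mathfrak c_n(\pi,\underline U)-\mathfrak c(\pi,\underline U)|\le CT\Lambda/n$.*

*(d) $|\mathfrak c(\pi',\underline U)-\mathfrak c(\pi,\underline U)|\le CT\Lambda H\|\pi'-\pi\|_1$.*

*Proof.* In each case let $F_t'$ be the second flow and $E_t=\sup_x\|F_t'(x)-F_t(x)\|$. The images of a common measure under $F_t$ and $F_t'$ are within $E_t$ in $W_\infty$. Hence (1) gives $E_{t+1}\le LE_t+\delta_t$, where:

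- in (a), $E_0=0$ and $\delta_t=\Delta_t$;
- in (b), $E_0=0$ and $\delta_t=C(1+\beta)\|U_t'-U_t\|$, by Lemma 9(a);
- in (c), $E_0\le1/n$ and $\delta_t=1/n$.

The loss is $C$-Lipschitz on $S$, which proves (a)–(c). Part (d) follows from (a) and Lemma 9(b), because $\omega\le H$. ∎

## Appendix B. Proofs of the Results in Section 3

### B.1 Proof of Proposition 3

**Step 1: one layer and one query.** Fix $\underline U$, a time $t<T$ and a query $x_*\in\mathbb X$. Let $F_t$ be the flow of $\pi$, which is not random. Use the notation of Lemma 9(b), with $\xi(x)=\beta\langle\mathsf Q_tx_*,\mathsf K_tF_t(x)\rangle$ and with $u$ a coordinate of $\mathsf V_tF_t$.

We have $\omega\le H$. Since $\xi$ is $C\beta L^t$-Lipschitz, it varies by at most $C$ on $B(x,r)$, so also $\omega(x)\le C/\mu(B(x,r))$. By (2),
$$q_j\,\omega(x)\le C\rho\quad\text{for every token $x$ of }\pi_j.\tag{3}$$

Let $\psi$ be $\omega$ or $\omega(u-a)$, and put $\kappa_t=C(1+\beta)L^th$. The inequality $|e^s-e^{s'}|\le|s-s'|\max\{e^s,e^{s'}\}$ shows that any two tokens of $\pi_j$ satisfy
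$$|\psi(x)-\psi(x')|\le\kappa_t\big(\omega(x)+\omega(x')\big).$$
Thus $\int\psi\,d(\hat\pi-\pi)$ is a sum of independent centered variables, each bounded by $C\kappa_t\rho$. By (3), its variance is at most
$$2\kappa_t^2\sum_jq_j^2\int\omega^2d\pi_j\le C\kappa_t^2\rho\int\omega\,d\pi=C\kappa_t^2\rho.$$
Bernstein's inequality gives, for $\tau\ge1$,
$$\mathbb P\Big(\Big|\int\psi\,d(\hat\pi-\pi)\Big|>C\kappa_t(\sqrt\rho+\rho)\,\tau\Big)\le2e^{-\tau}.\tag{4}$$

The function $\psi=\|s_T(x)-y\|_2^2$ oscillates by at most $C\Lambda h$ on each $\pi_j$, and $q_j\le\rho$. It therefore satisfies (4) with $t=T$.

**Step 2: all weights and queries.** Take nets of $\mathbb U^T$ and $\mathbb X$ of mesh $\eta=c\varepsilon/(T(1+\beta)\Lambda)$. Together they give at most $e^{C\Theta^2}$ functions $\psi$. Divide each deviation in (4) by its $\kappa_t(\sqrt\rho+\rho)$. By a union bound and integration of the tail, the maximum of these ratios has $L^2$ norm at most $C\Theta^2$.

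Lemma 9(b) converts the deviations into attention errors at the queries of the net. By Lemma 9(a), passing to arbitrary queries adds at most $C\beta\eta$ to each $\Delta_t$. Now apply Lemma 10(a), using
$$\kappa_T+\sum_{t<T}L^{T-1-t}\kappa_t\le C\Theta^2\Lambda h.$$
Finally, Lemma 10(b) extends the estimate to all trajectories. For small $c$, the two nets contribute at most $\varepsilon/10$. ∎

### B.2 Proof of Theorem 4

**Step 1: labels.** Replace each label $y$ by the product distribution on $\{\pm1\}^d$ with mean $y$. The flow is unchanged. The cost increases by $\int(d-\|y\|_2^2)\,d\pi$, which does not depend on $\underline U$. We may therefore assume that $\pi$ has labels in $\{\pm1\}^d$.

**Step 2: stratification.** For a large constant $C_1$, put
$$R=\big\lceil2(1+\beta)G^{1/D}\big\rceil,\qquad J=\Big\lceil\Big(\frac{C_1\Theta^4\Lambda}{R\varepsilon}\Big)^{2/(D+2)}\Big\rceil.$$
Since $R\le3(1+\beta)\Lambda$, the quantity inside the second ceiling is at least one. Consequently $(RJ)^D\le\Theta^C\Xi$.

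Partition $[-1,1]^D$ into $R^D$ equal cubes, and each cube into $J^D$ cells of side $h=2/(RJ)$. Consider a pair (cell, label) of mass $M_1>0$, lying in a cube of mass $M_2$. Split its mass equally among
$$\big\lceil M_1J^D\max\{R^D,1/M_2\}\big\rceil$$
copies of the corresponding conditional measure. The total number of components is at most $A:=(2^d+2)(RJ)^D$, and each has mass
$$q_j\le J^{-D}\min\{R^{-D},M_2\}.$$

If $G=H$, then $R^{-D}\le1/H$. Otherwise each cube has side at most $r$, so $M_2\le\mu(B(x,r))$ for all its tokens $x$. In both cases (2) holds with $\rho=J^{-D}$. For large $C_1$, Proposition 3 gives a realization $\hat\pi$ with at most $A$ atoms whose cost is uniformly within $\varepsilon/5$ of that of $\pi$. Fix one such realization for each $\pi$.

**Step 3: rounding.** Round the masses of $\hat\pi$ up or down to multiples of $1/\ell$, keeping their sum equal to one. The change in $\|\cdot\|_1$ is at most $A/\ell$. Then apply $Q_n$ to the tokens, and call the result $\mathcal R(\pi)$. Choose
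$$\ell=\lceil CT\Lambda HA/\varepsilon\rceil,\qquad n=\lceil CT\Lambda/\varepsilon\rceil,\qquad m=\lceil CT(1+\beta)\Lambda/\varepsilon\rceil.$$
All three are at most $e^{C\Theta}$.

By Lemma 10(c) and (d), the cost in the finite MDP is uniformly within $2\varepsilon/5$ of the true cost. By Lemma 10(b), restricting to $\mathbb U^{(m)}$ raises the minimum by at most $\varepsilon/5$. Every minimizer for the finite MDP is therefore $\varepsilon$-optimal.

There are at most $(2^d|\mathbb X_n|(\ell+1))^A\le e^{C\Theta A}$ sparse types, which gives the bound on $b_K$. ∎

## Appendix C. Proofs of the Results in Section 4

### C.1 Proof of Proposition 5

**Step 1: scales.** For a small constant $c_0\in(0,1]$, put
$$R=\max\Big\{1,\Big\lfloor\frac{G^{1/D}}{4DL_0^2\Theta^3}\Big\rfloor\Big\},\qquad J=\Big\lfloor\Big(\frac{c_0\Lambda}{R\Theta^3\varepsilon}\Big)^{2/(D+2)}\Big\rfloor.$$
If $R\ge2$, then $\Lambda/(R\Theta^3)\ge1$, so $J\ge L_0$ for small $\varepsilon_0$. If $R=1$ and $J=0$, then $\Xi\le\Theta^C$, which is excluded. Thus $J\ge1$.

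Set $h=1/(2RJ)$, $M=J^D$, $N_*=R^DM$ and $N=h^{-D}=2^DN_*$. The definitions give
$$R^D\le G\le\Theta^CR^D,\qquad N_*\ge\Theta^{-C}\Xi,\qquad \frac1h\le\frac{2\Lambda}{\sqrt\varepsilon},\tag{5}$$
$$\frac{\Theta^3\varepsilon}{2c_0}\le\frac{\Lambda h}{\sqrt M}\le\frac{C\Theta^3\varepsilon}{c_0}.\tag{6}$$

Let $\nu$ be the least integer with $w^\nu\ge5D/h$. By (5), $\nu\le C\Theta$, with $C$ independent of $c_0$. In the ReLU case, $w^{T-2}\ge\Lambda/(w^2\varepsilon)\ge5D/h$ for small $\varepsilon_0$, so $\nu\le T-2$.

**Step 2: the sequences.** Write $i\in\{0,\dots,N-1\}$ in base $1/h$, with digits $i_0,\dots,i_d$ and $i_0$ the most significant. Put
$$x_i^-=(i/N,\ hi_1,\dots,hi_d),$$
and obtain $x_i^+$ by adding $h/2$ to the first feature. Both points lie in the cell $\prod_j[hi_j,h(i_j+1))$.

For $a\in\{0,\dots,R-1\}^D$, call $\prod_j[a_j/R,(a_j+\frac12)/R)$ a *core*. Each core consists of $M$ cells, and distinct cores are at distance at least $1/(2R)$. Call the $N_*$ tokens in cores *active*. In $\mathbf s(z)$, an active token $i$ is placed at $x_i^{z_i}$, and every other token at $x_i^-$.

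**Step 3: the vector $v$.** Choose a core uniformly. Independently, choose $(\theta,\theta')$ uniformly in $[0,2]^D\times[0,2]$, and put
$$\varphi(x)=\theta'+\frac2h\langle\theta,x\rangle.$$
Let $\omega_i=1$ for tokens in the chosen core, and $\omega_i=1/H$ for the other active tokens. Define
$$v_i=\frac{\omega_i}{2\sqrt M}\big(Z(\varphi(x_i^+))-Z(\varphi(x_i^-))\big).$$
Since $R^D\le H$, we have $\|v\|_2^2\le(M+N_*/H^2)/(4M)\le1$.

For distinct points $x,x'$ among the $x_i^\pm$, some coordinate of $2(x-x')/h$ is a nonzero integer. This is clear if their features differ. If the features agree, only the digit $i_0$ differs, and the position coordinate has this property. Hence the values of $\varphi$ modulo 2 at these points are pairwise independent and uniform. The values of $Z\circ\varphi$ are then pairwise independent and uniform on $[0,1]$.

It follows that $\mathbb E\,v_iv_{i'}=0$ for $i\ne i'$, and that
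$$\mathbb E\,v_i^2=\frac{R^{-D}+(1-R^{-D})H^{-2}}{24M}\in\Big[\frac1{24N_*},\frac1{12N_*}\Big].$$
This proves (a).

**Step 4: the layers before attention.** The neurons $\mathrm{ReLU}(\pm s_j)$, $\mathrm{ReLU}(p)$ and $\mathrm{ReLU}(1)$ let us cancel the residual term and add affine functions. We use at most $2D+w+1$ further neurons per layer, and all coefficients below are at most $2L_0+2$ in absolute value. Except for one neuron singled out below, all preactivations are at least $-2$ on $\mathbb X$, so $\sigma_*$ acts on them as ReLU. The attention matrices vanish unless specified.

Let $I_j$ be the sides of the chosen core, and put $\chi(x)=D^{-1}\sum_j\operatorname{dist}(x_j,I_j)$. This function is 1-Lipschitz and uses $2D$ neurons. The first layer sets
$$s_2=\min\{1,-1+\chi(x)\},\qquad s_3=1,\qquad s_j=0\quad(j>3).$$
Each subsequent layer before attention applies $s_2\mapsto\operatorname{clip}(L(s_2+1)-1)$. At time $t$ we thus have $s_2=\min\{1,-1+L^{t-1}\chi(x)\}$.

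In parallel, the first feature computes a multiple of $Z(\varphi(x))$. Note that $\varphi/w^\nu$ is 1-Lipschitz and takes values in $[0,1]$ on the tokens.

- *For ReLU,* the first layer sets $s_1=\varphi/w^\nu$. For $j=0,\dots,\nu-1$, with $\alpha_j=(L/w)^j$, the next layers apply
$$s_1\mapsto L\,\mathrm{ReLU}(s_1)+2L\sum_{i=1}^{w-1}(-1)^i\,\mathrm{ReLU}(s_1-i\alpha_j/w).$$
This map is $L$-Lipschitz and equals $\alpha_{j+1}Z(ws_1/\alpha_j)$ on $[0,\alpha_j]$. Since $Z(wZ(t))=Z(wt)$, at time $\nu+1$ we have $s_1=L^\nu w^{-\nu}Z(\varphi)$. Put $\bar a=w^{-\nu}$.
- *For $\sigma_*$,* the first layer sets $s_1=\sigma_*(t_\nu+a_\nu\varphi)=a_\nu Z(\varphi)$ with one neuron. Put $\bar a=a_\nu$.

Further layers multiply $s_1$ by $L$. We stop at the largest time $\tau\le T-1$ with $L^{\tau-1}\le w^\nu$. In the ReLU case $\tau\ge\nu+1$, by Step 1. In both cases no token has been clipped in its first feature, and at time $\tau$
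$$s_1=L^{\tau-1}\bar a\,Z(\varphi(x)),\qquad \bar a\ge ch/\Theta^2.$$
Every coordinate of each of these layers is $L$-Lipschitz, so the layers belong to $\mathbb U_L$.

**Step 5: attention and amplification.** At time $\tau$, use the query $s_3$, the key $-s_2$ and the value $\kappa s_1e_1$, where $|\kappa|\le1/(1+2\beta)$. All tokens have the same query. Up to a common factor, the attention weight of a token is $e^{-\beta(s_2+1)}$, which equals 1 in the chosen core.

Suppose that $R\ge2$. The choice of $R$ and the bound $J\ge L_0$ give
$$L^{\tau-1}\ge\min\{\Lambda/L^2,\ w^\nu/L\}\ge4DR.$$
Every token at distance at least $1/(2R)$ from the chosen core therefore has weight $1/H$. This includes all other active tokens, and leaves out at most $3^DM$ tokens. If $R=1$, there are no other active tokens and $N=2^DM$.

In both cases, active token $i$ has weight $\omega_i$. The total weight $\Omega$ is independent of $z$, and $\Omega\le3^DM+N/H\le CM$. The attention output is thus $\kappa\,\mathcal L(z)e_1$ for an affine function
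$$\mathcal L(z)=\text{const}+\frac{L^{\tau-1}\bar a\sqrt M}{\Omega}\langle v,z\rangle.$$
It takes values in $[0,1]$ at the vertices of $[-1,1]^{N_*}$, hence on the whole cube.

In the same layer, let the feed-forward part cancel the residual and add $-\kappa\mathcal L(z_0)e_1$. By Lemma 9(a) and the bound on $\kappa$, this layer satisfies (1) with constant 1. The remaining layers apply $s\mapsto\operatorname{clip}(Ls)$. The final output is $\operatorname{clip}(\gamma\langle v,z-z_0\rangle)e_1$, where
$$\gamma=\kappa L^{T-2}\bar a\sqrt M/\Omega.$$
Varying $\kappa$ gives every $|\gamma|\le c\Lambda h/(\Theta^3\sqrt M)$, with $c$ independent of $c_0$. By (6), this covers $|\gamma|\le\Gamma\varepsilon$ once $c_0$ is small. This proves (b).

**Step 6: fluctuations.** Give all tokens the label $e_1$, or all the label $-e_1$. For uniform $z$, the resulting empirical measure is a sample as in Proposition 3, with one component of mass $1/N$ per token.

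Let $\mu$ be the mean token measure. It gives mass $h^D$ to each cell and at least $h^D/2$ to each of its atoms. Treating $r\ge2h$ and $r<2h$ separately, we get $\mu(B(x,r))\ge\frac12(r/2)^D$ at every atom $x$. By (5), condition (2) holds with
$$\rho=C(1+\beta)^DG/N\le\Theta^C/M.$$
By (6), the bound of Proposition 3 is then at most $\Theta^C\varepsilon$. Finally, $4g_{\underline U}(z)$ is the cost with label $-e_1$ minus the cost with label $e_1$. This proves (c). ∎

### C.2 Proof of Theorem 6

The claim is trivial if $\Xi\le\Theta^C$. Otherwise apply Proposition 5 with $\Gamma=20$. Let $\pi_z^\pm$ be the sequence $\mathbf s(z)$ with all labels equal to $\pm e_1$.

Suppose that a valid quantizer uses $b$ bits, where $2^{2b}<e^{N_*/8}$. Some fiber of the map $z\mapsto(\mathcal R(\pi_z^+),\mathcal R(\pi_z^-))$ then has more than $2^{N_*}e^{-N_*/8}$ points. By Hoeffding's inequality, this exceeds the size of a Hamming ball of radius $N_*/4$. The fiber therefore contains $z,z'$ with $\|z-z'\|_2^2>N_*$.

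By Proposition 5(a), some value of $v$ satisfies $|\langle v,z-z'\rangle|\ge1/5$. By part (b) with $z_0=(z+z')/2$, one trajectory outputs $2\varepsilon e_1$ on $\mathbf s(z)$ and $-2\varepsilon e_1$ on $\mathbf s(z')$. Another gives the opposite outputs.

Put $q=\lfloor K/2\rfloor$. Form one data set from $q$ copies of $(\pi_z^+,\pi_{z'}^-)$, and another from $q$ copies of $(\pi_{z'}^+,\pi_z^-)$. If $K$ is odd, append $\mathbf s(z)$ with labels $0$ to both. Since $q/K\ge1/3$, for small $\varepsilon$ both data sets satisfy
$$V^*\le\frac{2q}K-\frac{8q\varepsilon}K+4\varepsilon^2<\frac{2q}K-\varepsilon.$$

The two data sets have the same quantization, so the rule returns the same trajectory on both. Because $\|s-e_1\|_2^2+\|s+e_1\|_2^2\ge2$, its two costs add up to at least $4q/K$. It thus fails to be $\varepsilon$-optimal on one of them. This contradiction gives $b\ge N_*/12$. ∎

### C.3 Proof of Theorem 7

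We use the following case of the transportation inequality of Marton (1986). If $\mathcal S\subseteq\{\pm1\}^{N_*}$ has density $\alpha>0$, then the uniform laws on $\mathcal S$ and on the whole cube have a coupling with expected Hamming distance at most $\sqrt{(N_*/2)\log(1/\alpha)}$.

Again assume $\Xi>\Theta^C$. Put $c_1=1/1152$, apply Proposition 5 with $\Gamma=10/c_1$, and define
$$Y_v(z)=\operatorname{clip}\langle v,z\rangle.$$
Call $v$ *good* if $\|v\|_2^2\ge1/48$. By part (a), this has probability at least $1/48$. For uniform $z$ we have $\mathbb E\langle v,z\rangle^4\le3\|v\|_2^4$. The Paley–Zygmund inequality gives $\mathbb P(\langle v,z\rangle^2\ge\|v\|_2^2/2)\ge1/12$, so $\mathbb E\,Y_v^2\ge c_1$ for good $v$.

Let $K$ be even and $y_k=(-1)^k$. Party $k$ holds $\mathbf s(z^k)$ with all labels equal to $y_ke_1$. We compare two laws, under both of which the $z^k$ are independent. Under $P_0$ they are uniform. Under $P_v$, the vector $z^k$ has density $1+y_kY_v$ relative to the uniform law. This is a probability density because $Y_v$ is odd and bounded by 1.

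**Step 1: the optimal cost under $P_0$.** For every trajectory,
$$V(\underline U)\ge1-\frac2K\sum_{k=1}^{K/2}\big(g_{\underline U}(z^{2k})-g_{\underline U}(z^{2k-1})\big).$$
By Lemma 10(b), a net of $e^{C\Theta^2}$ trajectories approximates every $g_{\underline U}$ uniformly within $\varepsilon/4$.

Exchanging the members of a pair preserves $P_0$, so we may multiply the differences by independent random signs. Put $E_k=\sup_{\underline U}|g_{\underline U}(z^k)-\bar g(\underline U)|$. Given the $z^k$, each signed sum is sub-Gaussian with variance parameter at most $2\sum_kE_k^2$. By Proposition 5(c), the expected maximum over the net of the absolute value of the subtracted term is at most
$$\frac{C\Theta}K\Big(\sum_k\mathbb E\,E_k^2\Big)^{1/2}\le\frac{\Theta^C\varepsilon}{\sqrt K}.$$
Take $K=2\lceil\Theta^{C_2}\rceil$ with $C_2$ large. Markov's inequality gives
$$P_0(V^*\ge1-\varepsilon)\ge0.9.\tag{7}$$

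**Step 2: the optimal cost under $P_v$.** Let $v$ be good and $\gamma=10\varepsilon/c_1$. For small $\varepsilon_0$ we have $\gamma\le c_1$. By Proposition 5(b), some trajectory has cost
$$1+\frac1K\sum_k(O_k^2-2y_kO_k),\qquad O_k=\operatorname{clip}(\gamma\langle v,z^k\rangle).$$
Both $O_k$ and $Y_v(z^k)$ are odd in $z^k$, and $O_kY_v\ge\gamma Y_v^2$. Under $P_v$ it follows that $\mathbb E\,O_k^2\le\gamma^2$ and $\mathbb E\,y_kO_k\ge c_1\gamma$. The cost therefore has mean at most $1-10\varepsilon$ and variance at most $9\gamma^2/K$. For large $C_2$, Chebyshev's inequality gives
$$P_v(V^*\le1-5\varepsilon)\ge0.9.\tag{8}$$

**Step 3: training distinguishes the two laws.** After the scheme stops, let each party write the cost of the returned trajectory on its own sequence, to accuracy $\varepsilon$. The extended transcript has at most $b'=b+CK\Theta$ bits.

Consider the event that the average reported cost is at most $1-3\varepsilon$. By (7), it has probability at most $0.1$ under $P_0$. By (8), it has probability at least $0.6$ under $P_v$ for good $v$. Let $\mathrm{TV}_v$ be the total variation distance between the two laws of the transcript, for fixed coins. Averaging shows that some choice of coins satisfies
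$$\mathbb E_v\mathrm{TV}_v\ge1/96.\tag{9}$$

**Step 4: short transcripts do not distinguish them.** With the coins fixed, each bit depends on only one party's input and the preceding bits. The inputs producing a transcript $\mathsf t$ thus form a product $\mathcal S_1\times\dots\times\mathcal S_K$. Let $\bar Y_{v,k}$ be the uniform average of $Y_v$ over $\mathcal S_k$. Then
$$\frac{P_v(\mathsf t)}{P_0(\mathsf t)}=\prod_k(1+y_k\bar Y_{v,k})\ge1-\sum_k|\bar Y_{v,k}|,$$
and hence $\mathrm{TV}_v\le\sum_k\mathbb E_{\mathsf t\sim P_0}|\bar Y_{v,k}|$.

The density of $\mathcal S_k$ is at least $P_0(\mathsf t)$. Let $(z,z')$ be Marton's coupling for $\mathcal S_k$, which does not depend on $v$. Since $Y_v$ has mean zero on the cube, Proposition 5(a) gives
$$\mathbb E_v|\bar Y_{v,k}|\le\big(\mathbb E\langle v,z-z'\rangle^2\big)^{1/2}=\Big(\frac{\vartheta}{N_*}\mathbb E\|z-z'\|_2^2\Big)^{1/2}\le\Big(\frac{\log(1/P_0(\mathsf t))}{N_*}\Big)^{1/4}.$$
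The entropy of the transcript is at most $b'$. Jensen's inequality now yields
$$\mathbb E_v\mathrm{TV}_v\le K(b'/N_*)^{1/4}.$$
Together with (9), this gives $b\ge N_*/(96K)^4-CK\Theta$. Since $K\le\Theta^C$ and $N_*\ge\Theta^{-C}\Xi$, the theorem follows after enlarging $C$. ∎
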